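# Memory cost of consensus for nodes with short messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fanti, Holden, Peres and Ranade studied $n$ deterministic automata which have Poisson clocks and may call uniformly random partners. They showed that if the majority fraction is bounded away from $1/2$ and $1$, the nodes can agree on their majority bit with $O(n)$ calls and $O(\log\log\log n)$ bits of memory each. Their nodes exchange entire states. We determine, in the same setting, the memory needed for $O(n)$ calls when a caller may send only $B$ bits. For every $B\ge1$ it is
$$\frac{\log\log n}{2^B-1}+O(\log\log\log n)\ \text{ bits.}$$
The lower bound allows replies of any length, and the protocol uses 3-bit replies. Thus messages of constant length require exponentially more memory than unrestricted messages, although they do not when the nodes act in synchronous rounds. The main step is a bound on how much evidence the nodes can gather from replies alone on a linear budget of calls.

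## 1 Introduction

A small wireless device pays for a distributed computation in three ways: it opens connections, it stores data, and it sends bits. Fanti, Holden, Peres and Ranade [FHPR20] studied the first two costs for majority consensus. They found that a constant number of connections per node, on average, becomes sufficient at $\Theta(\log\log\log n)$ bits of memory.

In their model a connection reveals the full state of each party, and their asynchronous protocol relies on this. A caller announces a level, one of $\Theta(\log\log n)$ values, which tells the recipient how far to trust the accompanying bit. With a common clock the announcement is unnecessary, since the level can be read off from the time. We show that without a common clock, shorter messages must be paid for in memory, and we find the rate of exchange.

**Model.** A full description is in Section 2. Each of $n$ anonymous nodes has an input bit, a belief bit, and $s$ possible states. A fraction $p\in[1/2+\epsilon,1-\epsilon]$ of the inputs equal the majority bit $\mathfrak b$, where $\epsilon\in(0,1/4)$ is fixed. At each ring of its unit rate Poisson clock, a node either stays silent or *calls* a uniformly random other node. The caller sends a *request* of $B$ bits and receives a *reply*. Transitions are deterministic and may depend on $n$.

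The *cost* is the number of calls made until consensus, the time after which all belief bits equal $\mathfrak b$. *Terminal consensus* requires in addition that all nodes have halted. We write w.h.p. for "with probability $1-o(1)$", and $\log$ for $\log_2$.

### 1.1 Main results

In the following statements $B$ may depend on $n$.

**Theorem 1 (Upper bound).** *For each $\epsilon\in(0,1/4)$ there is a constant $C$ with the following property. For every $B\ge1$ there is a protocol with $B$-bit requests, 3-bit replies and*
$$s\le(\ln n)^{1/(2^B-1)}(\ln\ln n)^{C}$$
*states which, for all $p\in[1/2+\epsilon,1-\epsilon]$, w.h.p. reaches terminal consensus with at most $Cn$ calls.*

**Theorem 2 (Lower bound).** *There is an absolute constant $n_0$ such that the following holds for all $n\ge n_0$, $B\ge1$ and $C\ge1$. Consider a protocol with $s$ states, $B$-bit requests and replies of any length. Suppose that for both values of $\mathfrak b$, when $\lceil 3n/4\rceil$ nodes have input $\mathfrak b$, it reaches consensus within $Cn$ calls with probability at least $1/2$. Then*
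$$s\ge e^{-18C}(\ln n)^{1/(2^B-1)}.$$

Taking logarithms gives the memory threshold in bits.

**Corollary 3.** *Fix $\epsilon\in(0,1/4)$, and consider protocols with $B$-bit requests which w.h.p. reach consensus with $O(n)$ calls for all $p\in[1/2+\epsilon,1-\epsilon]$. Every such protocol uses at least $\frac{\log\log n}{2^B-1}-O(1)$ bits of memory, and there is one which uses $\frac{\log\log n}{2^B-1}+O(\log\log\log n)$ bits. In particular, $O(\log\log\log n)$ bits suffice if and only if*
$$2^B=\Omega(\log\log n/\log\log\log n).$$

For $B\ge3$ the same conclusions hold when both requests and replies are limited to $B$ bits. For example, 3-bit messages call for $(\log n)^{1/7+o(1)}$ states, and 4-bit messages for $(\log n)^{1/15+o(1)}$ states. In Theorem 2 the parameter $C$ may grow with $n$. So for fixed $B$, nodes with $(\log\log n)^{O(1)}$ states need $\Omega(n\log\log n)$ calls.

**Remark 4 (The synchronous model).** In the synchronous protocol of [FHPR20], a node reads its partner's type, at most two further bits, and, if the partner is an "expert", its level and time counter. The last two are functions of the round number. If every node also counts the first $O((\log\log n)^2)$ rounds, that protocol runs with messages of constant length and $O(\log\log\log n)$ bits of memory. By Theorem 2 the same messages require $\Omega(\log\log n)$ bits under Poisson clocks. With unrestricted messages, [FHPR20] shows that the two models need the same number of bits up to a constant factor.

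### 1.2 Related work

Three states suffice for consensus at cost $O(n\log n)$ [AAE08, PVV09]. The model in which nodes may stay silent is due to [FHPR20]. That paper obtains linear cost with $O((\log\log n)^3)$ states, and proves that $s<\log\log n-O(1)$ states force cost $\Omega(ns^{-1}\log n)$. It also gives a simpler linear-cost protocol with $O((\log n)^2)$ states, which needs only messages of constant length. Brânzei and Peres [BP21] gave a protocol of cost $O(ns^{-1}\log n)$, matching that lower bound. Neither paper restricts message length.

Amir, Aspnes, Doty, Eftekhari and Severson [AAD+20] introduced the distinction between messages and internal states for population protocols. They characterize the predicates that can be computed with probability one using constant-size messages, and they give fast protocols which convey information through timing. Their agents cannot stay silent, so the question of linear cost does not arise.

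To our knowledge, the best earlier bounds for short messages are those in Table 1.

| Messages | States necessary | States sufficient | Reference |
|---|---|---|---|
| unrestricted | $\log\log n-O(1)$ | $O((\log\log n)^3)$ | [FHPR20] |
| $O(1)$ bits | $\log\log n-O(1)$ | $O((\log n)^2)$ | implicit in [FHPR20] |
| $B$-bit requests | $\Omega((\log n)^{1/(2^B-1)})$ | $(\log n)^{1/(2^B-1)}(\log\log n)^{O(1)}$ | this paper |

*Table 1. Memory for consensus at linear cost with Poisson clocks and fixed $\epsilon$.*

**Outline.** Section 2 defines the model. Section 3 explains where the exponent comes from, and Section 4 compares the methods with earlier ones. Theorem 2 is proved in Section 5 and Theorem 1 in Section 6.

## 2 The model

A protocol has a set $\mathcal S$ of $s$ states, each with a belief bit. A node with input $b$ starts in a state $\iota_b$ whose belief bit is $b$. In particular $s\ge2$. There is a set $\mathcal S'\subset\mathcal S$ of *calling states*, a set $\mathcal A$ of at most $2^B$ requests, and a map $\mu:\mathcal S'\to\mathcal A$.

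The nodes have independent unit rate Poisson clocks. Suppose that the clock of a node in state $\sigma$ rings. If $\sigma\notin\mathcal S'$, the node moves to a state $\Lambda'(\sigma)$. If $\sigma\in\mathcal S'$, it calls a *target* chosen uniformly among the other $n-1$ nodes. If the target is in state $\tau$, the two states are updated by
$$(\sigma,\tau)\mapsto\big(\Lambda_1(\sigma,\tau),\ \Lambda_2(\mu(\sigma),\tau)\big).$$
The protocol has *3-bit replies* if $\Lambda_1(\sigma,\tau)$ depends on $\tau$ only through a 3-bit function of $(\mu(\sigma),\tau)$. All these maps are deterministic and may depend on $n$, $B$ and $\epsilon$. When $\mu$ is injective and replies are unrestricted, this is the asynchronous model of [FHPR20].

Let $N(t)$ be the number of calls in $[0,t]$. Let $\tau_{\rm consensus}$ be the first time from which all belief bits equal $\mathfrak b$ forever. Set $N_{\rm consensus}=N(\tau_{\rm consensus})$, with $N_{\rm consensus}=\infty$ if there is no such time. A state is *terminal* if it is not a calling state and is fixed by $\Lambda'$ and by every $\Lambda_2(a,\cdot)$. Terminal consensus is reached when all nodes are in terminal states with belief bit $\mathfrak b$.

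## 3 Proof outlines

Write $2^B-1=2k+1$. The parameter $k$ is the number of requests that can be reserved for each of the two possible answers. Informally, say that a claim "the majority bit is $b$" has *strength* $E$ if at most a fraction $e^{-E}$ of the nodes ever make it when it is false. Before halting, nodes need strength about $\ln n$. Both proofs show that the unreserved requests are worth strength about $s$, and that each reserved request multiplies the strength by about $s^2$.

### 3.1 Upper bound

We ignore powers of $\log\log n$. The nodes count their clock rings and follow a fixed schedule. A few nodes poll $s$ input bits and then spread the result by an epidemic during an agreed time window. This gives strength $s$.

Suppose that many nodes hold a claim of strength $E$. A few of them each obtain $s$ confirmations from other holders, which gives strength $sE$. Those who succeed make $s$ more calls, and pass if every call reaches another successful node. This gives strength $s^2E$.

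Only a fraction $e^{-s}$ of the nodes pass the second test, so their claim must be spread by a new epidemic. This epidemic needs a fresh request. Timing no longer helps, because a fraction $e^{-s}$ of the clocks are far off schedule. After $k$ repetitions the strength is $s^{2k+1}$. All epidemics but the last are barely supercritical, which keeps the cost linear even when $k$ grows.

### 3.2 Lower bound

At linear cost, many nodes must fall permanently silent within time $T=O(s)$. We take a silent state which is frequent when $\mathfrak b=0$ and show that it also appears when $\mathfrak b=1$.

By symmetry, at most $k$ requests are common when $\mathfrak b=0$ but not when $\mathfrak b=1$. We produce these one at a time in the execution with $\mathfrak b=1$. The *weight* of a state is the number of inputs and already produced requests needed to reach it. Long replies allow weights exponential in $s$. We show, however, that a linear budget forces some missing request to have weight $O(T^2)$, unless some silent state already has weight $O(1)$. The silent state therefore appears with density $\exp(-O(T)^{2k+1})$ under the wrong majority.

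## 4 Comparison of algorithms and proof techniques

**Upper bound.** The general plan comes from [FHPR20]: a few nodes estimate the majority bit, their confidence is raised in levels separated by epidemics, and the result is distributed by pushing and then pulling, as in [KSSV00]. Giving a short message meaning through local counters is an idea used in [AAD+20]. What is new here is the pair of tests which extracts a factor $s^2$ from each request. We also limit the size of the epidemics without transmitting a counter.

**Lower bound.** Passive states, and the coupon collector argument which makes them expensive, are from [FHPR20]. That every state reachable in a few steps appears with noticeable density was shown in [Dot14, AAE+17, FHPR20]. Those arguments square the density at each step, so they give nothing beyond $\log\log n$ states. Lemma 10 uses the communication budget to replace the squaring by a polynomial loss. The approximation by a differential equation is classical [Kur70], and was applied to consensus protocols in [PVV09, BP21].

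## 5 Lower bound

Suppose that a protocol satisfies the hypothesis of Theorem 2 but not its conclusion. Define
$$k=2^{B-1}-1,\qquad T=12Cs,\qquad K=4e^{6C},\qquad D=(10KT)^{2k+1}.$$
Since $480Ce^{-12C}\le1/200$, we have
$$D\le(\ln n)/200. \tag{1}$$
All error terms in this section are uniform over protocols and parameters satisfying (1).

### 5.1 The mean-field equation and passive states

Let $x(t)$ be a probability vector on $\mathcal S$ which evolves so that, for every $f:\mathcal S\to\mathbb R$,
$$
\begin{aligned}
\frac{d}{dt}\sum_\sigma x_\sigma f(\sigma)={}&\sum_{\sigma\notin\mathcal S'}x_\sigma\big[f(\Lambda'(\sigma))-f(\sigma)\big]\\
&+\sum_{\sigma\in\mathcal S',\,\tau\in\mathcal S}x_\sigma x_\tau\big[f(\Lambda_1(\sigma,\tau))-f(\sigma)+f(\Lambda_2(\mu(\sigma),\tau))-f(\tau)\big].
\end{aligned}\tag{2}
$$
We call $x_\sigma$ the *density* of $\sigma$. Write $x(U)=\sum_{\sigma\in U}x_\sigma$, and let $c(t)$ be the total density of calling states.

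Each state loses mass at rate at most 2, so
$$x_\sigma(t+u)\ge e^{-2u}x_\sigma(t)\qquad(u\ge0).\tag{3}$$
If a transition produces $\sigma$, and the product of the densities of its one or two participants is at least $\beta$ throughout $[t,t+1]$, then $x_\sigma'\ge\beta-2x_\sigma$ there. Hence
$$x_\sigma(t+1)\ge e^{-2}\beta.\tag{4}$$

**Lemma 5.** *Start the protocol from any configuration. Let $X(t)$ be the empirical distribution of states, and let $x$ solve (2) with $x(0)=X(0)$. W.h.p., for all $t\le D$,*
$$\|X(t)-x(t)\|_1\le n^{-0.4}\qquad\text{and}\qquad\Big|N(t)/n-\int_0^tc\Big|\le1.$$

*Proof.* Write (2) as $x'=F(x)$. On probability vectors, $F$ is 10-Lipschitz in $\ell^1$. The drift of $X$ differs from $F(X)$ by $O(1/n)$ in $\ell^1$.

The jumps of $X$ have Euclidean norm at most $4/n$ and occur at rate at most $n$. Its martingale part $M$ therefore satisfies $\mathbb E\|M(D)\|_2^2\le16D/n$. Since $s\le D$, Doob's inequality gives $\sup_{t\le D}\|M(t)\|_1\le n^{-0.46}$ w.h.p. The first claim follows from Gronwall's inequality, because $e^{10D}\le n^{0.05}$.

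The second claim follows from the first, since $N(t)/n-\int_0^t\sum_{\sigma\in\mathcal S'}X_\sigma$ is a martingale of variance at most $D/n$. ∎

For $b\in\{0,1\}$, let $x^b$ be the solution started from the input of Theorem 2 with $\mathfrak b=b$, and let $c^b$ be its density of calling states. In both solutions, both initial states start with density at least $e^{-2}$.

A state is *passive* if a node in that state never makes a call unless it is called first. Otherwise the state is *active*.

**Lemma 6.** *For each $b$ we have $\int_0^Tc^b\le2C$, and at some time $t\le T$ the passive states have total density at least $1/2$ in $x^b$.*

*Proof.* By (3) and (1), $\iota_{1-b}$ has density at least $e^{-2-2T}\ge n^{-0.02}$ at time $T$. By Lemma 5, w.h.p. some node has the wrong belief at time $T$, and $N_{\rm consensus}\ge N(T)\ge n(\int_0^Tc^b-1)$. The hypothesis of Theorem 2 gives $\int_0^Tc^b\le C+1\le2C$.

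For active $\sigma$, let $d(\sigma)\le s$ be the number of applications of $\Lambda'$ needed to reach $\mathcal S'$. For passive $\sigma$, let $d(\sigma)=0$. A silent ring lowers $d$ by one at an active state and preserves it at a passive state. A call raises the sum of the two values of $d$ by at most $2s$.

Integrate (2) with $f=d$. The density of active non-calling states has integral at most $s+4Cs$ over $[0,T]$. Adding the calling states gives at most $s+4Cs+2C\le T/2$. ∎

**Lemma 7.** *There is no passive state $\sigma$ with $\max_{t\le D}x^b_\sigma(t)\ge e^{-D}$ for both $b=0$ and $b=1$.*

*Proof.* Suppose that $\sigma$ is such a state. Its orbit under $\Lambda'$ ends in a cycle. Fix a state $\sigma^*$ on this cycle, and run the protocol on the input whose majority bit differs from the belief bit of $\sigma^*$. By Lemma 5 and (1), at some fixed time there are w.h.p. at least $n^{0.99}$ nodes in state $\sigma$.

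Consider the next $\lfloor Cn\rfloor+1$ calls, or all remaining calls if there are fewer. Until it is called, each of these nodes is silent, and is the target of each call with probability $1/(n-1)$. This is the classical occupancy problem. Each node is missed with probability at least $e^{-2C}\ge1/\ln n$, and these events are negatively correlated. So w.h.p. at least $n^{0.98}$ of the nodes are missed.

If the calls run out, the missed nodes visit $\sigma^*$ at arbitrarily late times, and consensus is never reached. Otherwise, just after the last of the $\lfloor Cn\rfloor+1$ calls, some state in the orbit is held by a fraction at least $n^{-0.02}/s$ of the nodes. Restart (2) from this configuration. By (3) and (4), after time $s$ the state $\sigma^*$ has density at least $e^{-4s}n^{-0.02}/s\ge n^{-0.1}$. By Lemma 5 and the strong Markov property, w.h.p. some node is then in state $\sigma^*$.

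Thus $N_{\rm consensus}>Cn$ w.h.p., a contradiction. ∎

### 5.2 Weights

**Definition 8.** Let $H\subset\mathcal A$. An *$H$-derivation* is a finite rooted tree. Each leaf is labelled by an initial state or by a request in $H$. Every other vertex is of one of three kinds:

- it has one child $\sigma\in\mathcal S\setminus\mathcal S'$, and label $\Lambda'(\sigma)$;
- it has two children $\sigma\in\mathcal S'$ and $\tau\in\mathcal S$, and label $\Lambda_1(\sigma,\tau)$;
- it has two children $a\in H$ and $\tau\in\mathcal S$, and label $\Lambda_2(a,\tau)$.

The *weight* $w_H(\sigma)$ is the least number of leaves in an $H$-derivation with root $\sigma$. It is $\infty$ if there is no such derivation.

Initial states have weight 1. Whenever the left sides are defined and $a\in H$,
$$w_H(\Lambda'(\sigma))\le w_H(\sigma),\quad w_H(\Lambda_1(\sigma,\tau))\le w_H(\sigma)+w_H(\tau),\quad w_H(\Lambda_2(a,\tau))\le w_H(\tau)+1.\tag{5}$$

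Given a solution of (2), say that $H$ is *$\rho$-available* at time $t$ if the following states then have density at least $e^{-\rho}$: both initial states and, for each $a\in H$, some calling state with request $a$.

**Lemma 9.** *If $H$ is $\rho$-available at time $t$, then $x_\sigma(t+s)\ge\exp\big(-(\rho+4s)w_H(\sigma)\big)$ for every state $\sigma$.*

*Proof.* Assume $w=w_H(\sigma)<\infty$. Among derivations of $\sigma$ with $w$ leaves, take one with the fewest vertices. No state occurs twice on a path from the root, since we could cut out the part between the two occurrences. So the tree has height at most $s$ and at most $sw$ internal vertices.

Represent each request at a leaf by the calling state given by availability. By (3), all leaves have density at least $e^{-\rho-2s}$ throughout $[t,t+s]$. Now use (4) and induction on the height. If the subtree at a vertex has height $h$, with $l$ leaves and $v$ internal vertices, then the vertex has density at least $e^{-(\rho+2s)l-2v}$ throughout $[t+h,t+s]$. Apply this to the root. ∎

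Let $A_b$ be the set of requests $\mu(\sigma)$, where $\sigma$ ranges over the calling states with $\max_{t\le T}x^b_\sigma(t)\ge e^{-3T}$. These are the requests which are common when $\mathfrak b=b$. The next lemma is the main step.

**Lemma 10.** *For every $H\subset\mathcal A$, at least one of the following holds.*

*(i) Some calling state $\sigma$ has $\mu(\sigma)\in A_0\setminus H$ and $w_H(\sigma)\le KT^2$.*

*(ii) Some passive state $\sigma$ has $w_H(\sigma)\le K$ and $\max_{t\le T}x^0_\sigma(t)\ge1/(4s)$.*

*Proof.* Assume that (i) fails. Write $x=x^0$ and $c=c^0$, and let $U$ be the set of calling states with request in $A_0\setminus H$. For $t\le T$ define
$$\theta=\frac{e^{-6C}}{T},\qquad\kappa(t)=e^{T+1-t},\qquad f_t(\sigma)=\min\{e^{\theta w_H(\sigma)},\kappa(t)\},\qquad\Phi(t)=\sum_\sigma x_\sigma(t)\big(f_t(\sigma)-1\big).$$
For $\sigma\in U$ we have $\theta w_H(\sigma)>4T$, so $f_t(\sigma)=\kappa(t)$ at all times.

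The function $\Phi$ is Lipschitz. We bound the contributions to its derivative, using (2) and (5).

- *The dependence of $f_t$ on $t$.* This contributes at most $-\kappa(t)x(U)$.
- *Silent rings.* These contribute at most 0.
- *Updates of callers.* We have $f_t(\Lambda_1(\sigma,\tau))\le f_t(\sigma)f_t(\tau)$. The contribution is at most $\Phi\sum_{\sigma\in\mathcal S'}x_\sigma f_t(\sigma)\le(c+\Phi)\Phi$.
- *Targets receiving a request in $H$.* Their value of $f_t$ grows by a factor at most $e^\theta\le1+2\theta$. The contribution is at most $2\theta c(1+\Phi)$.
- *Targets receiving a request in $A_0\setminus H$.* The contribution is at most $\kappa(t)x(U)$, which is cancelled by the first item.
- *Targets receiving any other request.* Each calling state involved has density below $e^{-3T}$. The contribution is at most $\kappa(t)se^{-3T}$.

Therefore, as long as $\Phi\le1/T$, almost everywhere
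$$\Phi'\le(c+1/T)\Phi+4\theta c+\kappa(t)se^{-3T}.$$
We have $\Phi(0)\le2\theta$. The last term has integral at most $se^{1-2T}\le\theta$ over $[0,T]$. By Lemma 6 and Gronwall's inequality, as long as $\Phi\le1/T$ we have
$$\Phi\le(3+8C)\,\theta\,e^{2C+1}<e^{6C}\theta=1/T.$$
By continuity, $\Phi<1/T$ on all of $[0,T]$.

A state of weight greater than $K$ has $f_t-1\ge\min\{\theta K,e-1\}=4/T$. Such states thus have total density at most $1/4$ throughout $[0,T]$. At the time given by Lemma 6, the passive states of weight at most $K$ have total density at least $1/4$. This proves (ii). ∎

*Proof of Theorem 2.* By Lemma 7, $\iota_0$ is active. The first calling state on its orbit under $\Lambda'$ has $w_\emptyset=1$. By Lemma 9, it has density at least $e^{-2-4s}\ge e^{-3T}$ at time $s$ in both solutions. Hence $A_0\cap A_1\ne\emptyset$, and
$$|A_0\setminus A_1|+|A_1\setminus A_0|\le2^B-1=2k+1.$$
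Exchanging the names of the bits if necessary, assume $|A_0\setminus A_1|\le k$.

Let $\rho_j=5T(2KT^2)^j$. We construct sets $H_j$ such that $|A_0\setminus H_j|\le k-j$ and $H_j$ is $\rho_j$-available in $x^1$ at time $T+js$. By (3), we can take $H_0=A_1$.

Given $H_j$, apply Lemma 10. In case (i), obtain $H_{j+1}$ by adding the request $\mu(\sigma)$. By Lemma 9, at time $T+(j+1)s$ the state $\sigma$ has density at least $\exp(-(\rho_j+4s)KT^2)\ge e^{-\rho_{j+1}}$ in $x^1$. The other required densities are preserved by (3).

Case (i) is impossible when $j=k$, so case (ii) occurs for some $j\le k$. It provides a passive state $\sigma$ which reaches density $1/(4s)\ge e^{-D}$ in $x^0$. By Lemma 9,
$$x^1_\sigma\big(T+(j+1)s\big)\ge e^{-2K\rho_j}\ge e^{-D},$$
and $T+(j+1)s\le D$. This contradicts Lemma 7. ∎

## 6 Upper bound

Throughout this section $n$ is large in terms of $\epsilon$. Then the target of a call has any given input bit with probability in $[\epsilon/2,e^{-\epsilon}]$.

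### 6.1 The protocol

Define
$$L=\lceil\ln\ln n\rceil,\qquad k=\min\{2^{B-1}-1,L\},\qquad q=\lceil100(\ln n)^{1/(2k+1)}\rceil,$$
$$\ell_1=\lceil2\epsilon^{-1}\ln L\rceil,\qquad\ell_2=\lceil4\epsilon^{-1}L\rceil.$$
Fix an integer $\alpha=\alpha(\epsilon)\ge1$ such that $(\epsilon/2)^{\ell_1}\ge2L^{-\alpha}$ and $(\epsilon/2)^{\ell_2}\ge e^{-\alpha L}$ for large $n$. Set
$$\ell=L^{\alpha+2},\qquad W=qL^{\alpha+7},\qquad G=WL^{\alpha+3},\qquad R=(3k+3)G,\qquad u_j=(3j+2)G.$$
Since $q\le101e^L$, we have $R\le e^{2L}$.

Each node keeps its input bit and counts its clock rings up to $R$. It also has a *rank* in $\{0,\dots,2k+1\}$, initially 0.

**Messages.** The requests are the pairs $(j,b)$ with $0\le j\le k$ and $b\in\{0,1\}$. There are $2k+2\le2^B$ of them. The reply to $(j,b)$ consists of the target's input bit and a two-bit *verdict*. If the target's belief is not $b$, the verdict is 0. If its belief is $b$, the verdict is given by the first case that applies:

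- 3 if its rank is $2k+1$;
- 2 if its rank is $2j+2$;
- 1 if its rank is $2j+1$;
- 0 otherwise.

**Slots and lotteries.** *Slot $h$* of a node consists of its rings numbered $hG+1,\dots,(h+1)G$. The selection, polling and test routines below start at the first ring of their slot and make one call per ring. Each ends within $G/2$ rings. A node is silent unless instructed otherwise.

In a *lottery of length $d$*, a node makes up to $d$ calls, and stops as soon as a reply has input bit 1. It *wins* if all $d$ replies have input bit 0.

**Selection (slot 0).** Every node runs a lottery of length $\ell_1$ with request $(0,0)$. The winners are called *doublers*.

**Polling (slot 1).** Every node runs a lottery of length $\ell_2$ with request $(0,0)$. A winner then makes $W$ blocks of $\ell$ calls with the same request. If the same input bit $b$ has a strict majority in every block, the node adopts belief $b$ and becomes a *level $0$ seed*.

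**Pushing at level $j$ (slot $3j+2$, for $0\le j\le k$).** A level $j$ seed takes rank $2j+1$ at its ring $u_j$. It receives one *token* at its ring $u_j+2W$.

A node is *open* for level $j$ if its ring count lies in $[u_j,u_j+5W]$ and its rank is below $2j+1$. When such a node receives a request $(j,b)$, for whatever purpose it was sent, the node is *promoted*. It takes rank $2j+1$ and belief $b$. It receives two tokens if it is a doubler or if $j=k$, and one token otherwise.

A node with belief $b$ which holds tokens spends one at each subsequent ring, by making a call with request $(j,b)$. These calls are the *pushes* of level $j$.

**First test (slot $3j+3$, for $0\le j<k$).** A node with rank $2j+1$ and belief $b$ runs a lottery of length $\ell_2$ with request $(j,b)$. A winner then makes $q$ blocks of $\ell$ calls with the same request. If every block contains a verdict 1, the node takes rank $2j+2$.

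**Second test (slot $3j+4$, for $0\le j<k$).** A node with rank $2j+2$ and belief $b$ makes $q$ calls with request $(j,b)$. If all verdicts are 2, it becomes a *level $j+1$ seed*.

**Pulling (after ring $R$).** A node with rank below $2k+1$ calls at every ring, alternating between the requests $(0,0)$ and $(0,1)$. When the request $(0,b)$ receives verdict 3, the node takes rank $2k+1$ and belief $b$. A node with rank $2k+1$ whose clock has rung at least $R$ times is terminal.

### 6.2 Analysis

Theorem 1 follows from Lemmas 11 and 15.

**Lemma 11.** *The protocol uses $(\ln n)^{1/(2^B-1)}L^{O(1)}$ states, where the exponent of $L$ depends only on $\epsilon$.*

*Proof.* The ring count determines the position within each routine. Besides it, a node stores its rank, a counter in $\{0,\dots,\ell\}$ for polling, and $O(1)$ bits. This gives $O(R(k+1)\ell)=qL^{O(1)}$ states. Either $2k+1=2^B-1$, or $k=L$ and $q=O(1)$. ∎

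Let $r_v(t)$ be the number of rings of node $v$ in $[0,t]$. Call $v$ *$\Delta$-punctual* if $|r_v(t)-t|\le\Delta$ for all $t\le2R$. *Punctual* means $W$-punctual.

**Lemma 12.** *W.h.p. all of the following hold.*

*(i) At most $ne^{-L^2}$ nodes are not punctual.*

*(ii) At most $ne^{-LW}$ nodes are not $(G/5)$-punctual.*

*(iii) No clock rings more than $e^{3L}$ times in $[0,2R]$.*

*(iv) The number of doublers is between $nL^{-\alpha}$ and $2nL^{-2}$.*

*(v) In each slot, at most $2ne^{-4L}$ nodes win a lottery of length $\ell_2$.*

*Proof.* For $\Delta\le R$, the maximal form of Bernstein's inequality shows that a node fails to be $\Delta$-punctual with probability at most $2\exp(-\Delta^2/(5R))$. Since $R\le6LG$, the exponent $\Delta^2/(5R)$ is at least $3L^3$ for $\Delta=W$, and at least $2LW$ for $\Delta=G/5$. Markov's inequality gives (i) and (ii). A Poisson tail bound and a union bound give (iii).

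Sample a target for every ring in advance. Whether a node would win a given lottery depends only on its own targets, so these events are independent across nodes. Their probabilities lie in $[2L^{-\alpha},L^{-2}]$ for length $\ell_1$, and in $[e^{-\alpha L},e^{-4L}]$ for length $\ell_2$. Chernoff's bound gives (iv) and (v). ∎

Call a promotion *stray* if it is caused by a call which is not a push. By the schedule, the ring counts of the two nodes involved then differ by at least $G/2$. If this happens by time $2R$, one of them has already failed to be $(G/5)$-punctual. If it happens later, the target has. Hence, up to and including the first time at which (ii) or (iii) is seen to fail,
$$\#\{\text{stray promotions at level }j\}\le ne^{4L-LW}.\tag{6}$$

We first show that wrong beliefs die out as the rank increases. Let $Y_i(t)$ be the number of nodes which, by time $t$, have taken rank $i$ with belief $1-\mathfrak b$, other than by pulling. Define
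$$E_i=W(q/4)^{i-1}.$$

**Lemma 13.** *W.h.p., $Y_i(\infty)\le ne^{-E_i}$ for all $1\le i\le2k+1$. In particular, w.h.p. no node ever has rank $2k+1$ and the wrong belief.*

*Proof.* Let $\zeta$ be the first time at which some $Y_i$ exceeds its bound, or the clock histories observed so far violate one of (i)–(iii) in Lemma 12. We show that
$$\mathbb E\,Y_i(\zeta)\le ne^{-2E_i}.\tag{7}$$
By Markov's inequality, the probability that some $Y_i$ exceeds its bound at $\zeta$ is then at most $(2k+1)e^{-W}$. Together with Lemma 12, this gives $\zeta=\infty$ w.h.p. All counts below are taken up to time $\zeta$.

*Even ranks.* Let $i=2j+2$. Given the past, a request $(j,1-\mathfrak b)$ receives verdict 1 with probability at most $2e^{-E_{i-1}}$. A given node therefore passes the first test with the wrong belief with probability at most
$$(2\ell e^{-E_{i-1}})^q\le e^{-qE_{i-1}/2}=e^{-2E_i}.$$

*Odd ranks.* Let $i=2j+1$, and call the nodes counted by $Y_i$ *marked*. A marked node is a *source* if it is a level $j$ seed, or if $j=0$ and its promotion was stray. Every other marked node was promoted by a call of a marked node, made within the caller's first $R$ rings. For $j\ge1$ this holds because only marked nodes ever send $(j,1-\mathfrak b)$. For $j=0$ it holds because only marked nodes push that request.

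Let $y_0$ be the expected number of sources, let $y(t)=\mathbb E\,Y_i(t\wedge\zeta)$, and let $I=[u_j-W,u_j+6W]$. At times outside $I$, any node open for level $j$ has already failed to be punctual. A call at such a time finds an open node with conditional probability at most $2e^{-L^2}\le1/(2R)$. Each marked node makes at most $R$ of the calls under consideration. During $I$, marked nodes call at total rate at most $Y_i$. Therefore
$$y(t)\le y_0+\tfrac12y(t)+\int_{I\cap[0,t]}y(u)\,du,$$
and Gronwall's inequality gives $y(\infty)\le2e^{14W}y_0$.

Suppose $j\ge1$. A wrong seed must receive $q$ verdicts 2, so $y_0\le n(2e^{-E_{i-1}})^q$. Since $q\ge100$ and $E_{i-1}\ge W$, we obtain $y(\infty)\le ne^{-qE_{i-1}/2}$, which is (7).

Suppose $j=0$. By Hoeffding's inequality, a polling block fails to have strict majority $\mathfrak b$ with probability at most $e^{-\epsilon^2\ell}\le e^{-L^2}$. With (6), this gives $y_0\le ne^{-L^2W}+ne^{4L-LW}$. So $y(\infty)\le ne^{-2W}$, which is again (7).

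Finally, $E_{2k+1}\ge(q/4)^{2k+1}>\ln n$, so $Y_{2k+1}(\infty)=0$ w.h.p. Pulling only copies the belief of a node which already has rank $2k+1$, and the last assertion follows. ∎

Next we show that the correct belief reaches the top rank. Set $\gamma_j=L^{-\alpha}$ for $j<k$, and $\gamma_k=1$. Set $n_*=\max\{\sqrt n,\ ne^{-qL^2}\}$.

**Lemma 14.** *W.h.p. the following hold for all $0\le j\le k$.*

*$(a_j)$ At least $n_*$ punctual nodes become level $j$ seeds with belief $\mathfrak b$.*

*$(b_j)$ At least $\gamma_jn/6$ punctual nodes take rank $2j+1$ with belief $\mathfrak b$ by time $u_j+4W$.*

*Proof.* We prove $(a_0)$ and the implications $(a_j)\Rightarrow(b_j)\Rightarrow(a_{j+1})$. For each step, the probability that it fails while the conclusions of Lemmas 12 and 13 hold will be $o(1/L)$. A union bound then completes the proof.

*Proof of $(a_0)$.* Independently of the clocks and of the other nodes, each node becomes a correct seed with probability at least $e^{-\alpha L}(1-We^{-L^2})$. By Chernoff's bound, at least $ne^{-\alpha L}/4\ge n_*$ punctual nodes do so.

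*Proof that $(a_j)\Rightarrow(b_j)$.* Condition on the targets of the first $\ell_1$ rings of every node, which determine the doublers. Write $\gamma=\gamma_j$ and
$$t_0=u_j+W,\qquad t_1=u_j+3W,\qquad t_2=u_j+4W.$$
Throughout $[t_0,t_2]$, every punctual node has ring count in $[u_j,u_j+5W]$. Punctual seeds receive their tokens during $[t_0,t_1]$.

Let $\eta$ be the first time $t\ge t_0$ at which more than $\gamma n/5$ nodes are not open for level $j$. Let $Z(t)$ be the number of level $j$ tokens held by nodes with belief $\mathfrak b$. Let $P(t)$ be the number of such tokens spent during $[t_0,t]$. The $m$th of these pushes changes $Z$ by some $\xi_m\in\{-1,0,1\}$, and nothing else decreases $Z$.

By Lemma 12(iv), at least $\gamma n$ nodes would receive two tokens on promotion. So up to time $\eta$, given the past, $\xi_m=1$ with probability at least $4\gamma/5$, and $\xi_m=-1$ with probability at most $\gamma/5$. Also, $P$ increases at rate at least $Z/2$. It follows that
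$$2^{-(\xi_1+\dots+\xi_m)}e^{\gamma m/5}\qquad\text{and}\qquad2^{-P(t)}\exp\Big(\frac14\int_{t_0}^tZ\Big),$$
both stopped at $\eta$, are nonnegative supermartingales. Except with probability $2\cdot2^{-n^{1/4}}$, both stay below $2^{n^{1/4}}$. In that case, for all $t\in[t_0,\eta]$,
$$\sum_{m\le P(t)}\xi_m\ge\frac\gamma4P(t)-n^{1/4},\qquad P(t)\ge\frac14\int_{t_0}^tZ-n^{1/4}.$$
Together with $(a_j)$, this gives for $t_1\le t\le\eta$
$$Z(t)\ge\frac{n_*}2+\frac\gamma{16}\int_{t_1}^tZ,\qquad\text{and hence}\qquad Z(t)\ge\frac{n_*}2e^{\gamma(t-t_1)/16}.$$

Since $\gamma W\ge qL^7$, the last bound exceeds $2n$ at $t=t_2$. But $Z\le2n$, so $\eta<t_2$. A punctual node which is not open at time $\eta$ has rank $2j+1$. We discard at most $ne^{-L^2}$ nodes which are not punctual, and at most $ne^{-W}$ with the wrong belief. At least $\gamma n/6$ nodes remain.

*Proof that $(b_j)\Rightarrow(a_{j+1})$ for $j<k$.* Condition on all the clocks. Punctual nodes perform the test in slot $h$ during the time interval $[hG-W,hG+G/2+W]$. The intervals for $h=3j+3$ and $h=3j+4$ are disjoint. They begin after time $u_j+6W$, and end before any punctual node reaches ring $u_{j+1}$.

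We generate the target of each call in these tests from an independent uniform variable, listing first the targets that would give the desired reply. Whenever a fraction at least $\beta$ of the possible targets would give it, a value below $\beta$ guarantees success. This lets us compare the tests with independent trials and apply Chernoff's bound.

Of the nodes in $(b_j)$, only lottery winners can change rank during the first interval. By Lemma 12(v), a request $(j,\mathfrak b)$ then receives verdict 1 from a fraction at least $\gamma_j/7$ of the targets. Each node in $(b_j)$ therefore wins its lottery and passes the first test on an event of probability at least
$$e^{-\alpha L}\big(1-qe^{-\ell\gamma_j/7}\big)\ge e^{-\alpha L}/2,$$
and these events are independent. So at least $\gamma_jne^{-\alpha L}/24\ge2ne^{-2\alpha L}$ punctual nodes take rank $2j+2$ with belief $\mathfrak b$.

These nodes keep their rank and belief throughout the second interval. They pass the second test on independent events of probability at least $e^{-2\alpha Lq}$. Since $k\ge1$, we have $qL^2=o(\ln n)$, so the expected number of successes is $n^{1-o(1)}$. Chernoff's bound gives at least $ne^{-2\alpha L(q+1)}\ge ne^{-qL^2}=n_*$ seeds. ∎

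**Lemma 15.** *W.h.p. the protocol reaches terminal consensus with $O(n)$ calls. The implied constant depends only on $\epsilon$.*

*Proof.* We work on the events of Lemmas 12–14 and count the calls by type.

*Pushes.* Level $k$ has at most $2n$ pushes. Fix $j<k$. Let $P_j$ be the number of level $j$ pushes, and let $V_j\le P_j$ be the number of their distinct targets. A node which takes rank $2j+1$ is one of these targets, a seed, or the subject of a stray promotion. By Lemma 12(v) and (6), there are at most $V_j+n/L^2$ such nodes. Only doublers push twice, so by Lemma 12(iv)
$$P_j-V_j\le3n/L^2.\tag{8}$$
The left side counts the pushes which hit the target of an earlier level $j$ push.

Suppose that $P_j\ge10\lceil n/L\rceil$. By (8), the first $5\lceil n/L\rceil$ pushes have at least $4n/L+1$ distinct targets. Each of the next $5\lceil n/L\rceil$ pushes hits one of them with conditional probability at least $4/L$. By Chernoff's bound, the probability that all these pushes occur and (8) still holds is $\exp(-\Omega(n/L^2))$.

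Hence w.h.p. every level $j<k$ has at most $11n/L$ pushes, and at most $12n/L$ nodes take rank $2j+1$. Since $k\le L$, there are at most $13n$ pushes in all.

*Lotteries.* At most $2n+k\cdot12n/L\le14n$ lotteries are run. Each lottery call ends its lottery with conditional probability at least $\epsilon/2$. So w.h.p. there are $O(n/\epsilon)$ lottery calls.

*Polls and tests.* The remaining calls in these routines are made by lottery winners, with at most $2G\le e^{2L}$ calls for each win. By Lemma 12(v), there are at most $2(k+1)ne^{-2L}=o(n)$ of them.

*Pulls.* Before time $u_k+4W<R-W$, only nodes which are not punctual can pull. They make at most $ne^{3L-L^2}=o(n)$ calls by then. From that time on, by $(b_k)$, at least $n/6$ nodes have rank $2k+1$ and belief $\mathfrak b$. Every second pull of a node uses the request $(0,\mathfrak b)$, and succeeds with conditional probability at least $1/6$. So w.h.p. there are $O(n)$ pulls.

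The same argument shows that every node reaches rank $2k+1$ and becomes terminal in finite time. By Lemma 13, its belief is then $\mathfrak b$. ∎
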